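# SHARP THRESHOLDS FOR EXACT RECOVERY FROM STATIONARY POINTS IN RANDOM GRAPH MATCHING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graph matching asks for the hidden vertex correspondence between two correlated graphs. A standard approach maximizes a nonconvex quadratic over doubly stochastic matrices, and in general it finds only a stationary point. A recent theorem identifies this point with the ground truth if a separation condition holds and the objective gap is below $\gamma^2n^2/128$, where $\gamma$ is the edge covariance. We remove the assumption and enlarge the gap. For correlated Erdős–Rényi graphs of any density $q\le1/2$, we prove separation down to the sharp information-theoretic threshold, with an admissible gap of order $\gamma n^2$. This gap is $(1-o(1))\gamma n^2$ if $nq^2=o(\log n)$, or if the signal exceeds the threshold by a diverging factor. For average degree $n^{o(1)}$, the highest spurious stationary value is $(2+o(1))n$. Above the spurious level, Frank–Wolfe reaches the ground truth in $O(\log n)$ iterations. We also improve the deterministic theorem by a factor of eight, which is optimal.

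## 1 INTRODUCTION

Graph matching aligns two networks so that they share as many edges as possible. For adjacency matrices $A,B$, this is a quadratic assignment problem over the permutation matrices $\Pi_n$. Its indefinite relaxation is

$$\max_{X\in\mathcal B_n}\ \mathcal Z(X):=\operatorname{Tr}(AXBX^\top),\tag{1}$$

where $\mathcal B_n$ is the set of doubly stochastic matrices. Local methods for (1) return stationary points, so one needs to know when such a point is correct.

Label the ground truth as $I$. Anonymous (2027, Theorem 4) assumes that

$$\mathcal Z(I)-\operatorname{Tr}(APBQ^\top)\ge c_n(2n-\operatorname{Tr}P-\operatorname{Tr}Q)\qquad\forall P,Q\in\Pi_n,\tag{2}$$

and proves that a stationary point with value within $c_n^2/2$ of $\mathcal Z(I)$ equals $I$. Their Corollary 1 takes $c_n=\gamma n/8$ for random graphs, which gives the tolerance $\gamma^2n^2/128$.

Two issues remain. First, (2) is still a hypothesis in the random model. Second, the tolerance is small: at logarithmic average degree it is $O(\log^2n)$, whereas $\mathcal Z(I)$ has order $n\log n$. Our contributions are as follows.

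1. **The optimal deterministic gap.** Under (2), the best tolerance is $4c_n^2$ (Theorem 1).
2. **Recovery at the information-theoretic threshold.** Condition (2) holds above the sharp threshold for exact recovery, and a tolerance of order $\gamma n^2$ is valid there (Theorem 2).
3. **The location of all spurious stationary points.** Their values are close to that of the barycenter, and Frank–Wolfe terminates at $I$ from every sufficiently higher point (Theorem 3). For subpolynomial degree we find the exact level (Theorem 4).

## 2 Related Work

**Relaxations.** Lyzinski et al. (2016) proved that the ground truth is the global maximizer of (1). In the notation below, their conditions require $s>1/2$ and $q\gtrsim\sqrt{\log n/n}$. We use their reduction to pairs of permutations.

The closest result on local optima is due to Fang et al. (2018). They show that Frank–Wolfe converges in two steps from mixtures of permutations of large trace, and they suggest objective values as a heuristic test of correctness. Their trace requirement has order $n^{1/2+\delta}$ for fixed parameters and exceeds $n$ when $q<n^{-1/4}$. Ours has order $\sqrt{n\log n}$ for fixed parameters and remains effective at logarithmic degree, at the price of $O(\log n)$ steps. Convex relaxations behave differently; see Massoulié et al. (2026).

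**Statistical Limits.** Wu et al. (2022), extending Cullina & Kiyavash (2017), found the exact recovery threshold by analyzing the optimum over $\Pi_n$. From these works we borrow centering, the separate treatment of near and far permutations, and the comparison of long cycles with 2-cycles. The relaxation involves two permutations, which can double the entropy, so their union bound does not carry over.

Our noise scale $\Lambda$ is that of the maximal centered overlap of independent graphs (Ding et al., 2022; Du et al., 2023). Vassaux (2026) studies the related self-overlap of sparse graphs. These works concern a single permutation.

**Refinement.** Iterative correction of a matching has been analyzed for nearly correct inputs (Mao et al., 2023), for seeds independent of the graphs (Yu et al., 2020), and for Gaussian matrices (Araya et al., 2022). Our starting point may be fractional and may depend arbitrarily on the graphs.

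## 3 Preliminary

### 3.1 Erdős–Rényi Graph Model

**Definition 1** (Correlated model $\mathcal G(n,q,s)$). *Let $0<q\le1/2$ and $q<s\le1$, both possibly depending on $n$. With the ground truth labeled as $I$, the pairs $(A_{ij},B_{ij})$, $i<j$, are independent with law*

$$p_{11}=qs,\qquad p_{10}=p_{01}=q(1-s),\qquad p_{00}=1-2q+qs.$$

Set $\gamma=q(s-q)=p_{00}p_{11}-p_{10}^2$ and $H=(\sqrt{p_{00}p_{11}}-p_{10})^2$. Our signal assumption is that, for a fixed $\varepsilon>0$,

$$nH\ge(1+\varepsilon)\log n.\tag{3}$$

If instead $nH\le(1-\varepsilon)\log n$, every estimator recovers a uniformly hidden correspondence with probability $o(1)$ (Wu et al., 2022, Theorem 4). We write "whp" for probability $1-o(1)$. The noise scale is

$$\Lambda=nq\sqrt{n\log n}+\frac{n\log n}{\log(e+y)},\qquad y=\frac{\log n}{nq^2}.$$

### 3.2 Stationary Points

Let $J$ be the all-ones matrix, and write

$$F(X,Y)=\operatorname{Tr}(AXBY^\top),\qquad t(X)=n-\operatorname{Tr}X,\qquad g(X)=\mathcal Z(I)-\mathcal Z(X).$$

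The form $F$ is symmetric. If $P,Q$ represent permutations $\pi,\sigma$, then $F(P,Q)=\sum_{i,j}A_{ij}B_{\pi(i)\sigma(j)}$. By the Birkhoff–von Neumann theorem, an inequality that is affine in each of $P,Q$ extends to $\mathcal B_n$. In particular, (2) gives

$$F(I,I-X)\ge c_nt(X),\qquad g(X)\ge2c_nt(X).\tag{4}$$

A point $X\in\mathcal B_n$ is *stationary* if $F(X,Y)\le F(X,X)$ for all $Y\in\mathcal B_n$. It is *spurious* if also $X\ne I$. Every stationary point satisfies

$$F(X-I,X-I)-g(X)=2\big(F(X,X)-F(X,I)\big)\ge0.\tag{5}$$

### 3.3 Frank–Wolfe and Clean-Up

We consider the iteration

$$Y^k\in\arg\max_{Y\in\Pi_n}F(X^k,Y),\qquad X^{k+1}=X^k+\alpha^k(Y^k-X^k).\tag{6}$$

The step $\alpha^k\in[0,1]$ is either chosen by exact line search (Vogelstein et al., 2015; Anonymous, 2027) or set to $1$, as in the clean-up of Ding et al. (2021). Both choices give $\mathcal Z(X^{k+1})\ge\mathcal Z(Y^k)$.

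## 4 EXACT RECOVERY FROM STATIONARITY

### 4.1 Separation and the Objective Gap

We begin under the hypotheses of the earlier theorem.

**Theorem 1** (Optimal deterministic gap). *Let $A,B\in[0,1]^{n\times n}$ be symmetric with zero diagonal and satisfy (2) with $c_n>0$. Every stationary point with $g(X)<4c_n^2$ equals $I$. For every integer $c\ge1$, there is a graph $A=B$ that satisfies (2) with $c_n=c$ and has a spurious stationary point with $g(X)=4c^2$.*

On sparse graphs, even this tolerance is far below $\mathcal Z(I)$. Randomness gives much more.

**Theorem 2** (Separation at the threshold). *Assume (3). There is $c=c(\varepsilon)>0$ such that whp (2) holds with $c_n=c\gamma n$, and every stationary point with $g(X)<c\gamma n^2$ equals $I$.*

Either conclusion makes $I$ the unique maximizer of (1). The threshold in (3) is therefore sharp.

### 4.2 The Level of Spurious Stationary Points

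Our main theorem compares a stationary point with the barycenter $J/n$. Unlike $\mathcal Z(I)$, the value $\mathcal Z(J/n)$ can be computed without the ground truth.

**Theorem 3** (Exact recovery above the noise level). *Assume (3). There is $C=C(\varepsilon)$ such that the following hold whp.*

*(i) Every spurious stationary point satisfies*

$$\operatorname{Tr}X\le\frac{C\Lambda}{\gamma n},\qquad|\mathcal Z(X)-\mathcal Z(J/n)|\le C\Lambda.\tag{7}$$

*(ii) If $nq^2=o(\log n)$ or $nH/\log n\to\infty$, then $g(X)=(1+o(1))\gamma n^2$ uniformly over spurious stationary points.*

*(iii) From every $X^0\in\mathcal B_n$ that violates either inequality in (7), iteration (6) reaches $I$ within $\lceil\log_2n\rceil+2$ steps.*

In case (ii), the tolerance $(1-\xi)\gamma n^2$ is valid for every fixed $\xi>0$, whereas $(1+\xi)\gamma n^2$ would exclude no stationary point. The gain over $\gamma^2n^2/128$ is a factor $(128-o(1))/\gamma$. At logarithmic degree this factor has order $n/\log n$.

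### 4.3 The Exact Level for Sparse Graphs

**Theorem 4** (Highest spurious value). *Assume (3).*

*(i) If $q=o(n^{-5/6})$, then whp some permutation matrix with trace zero is stationary and has value at least $2n$.*

*(ii) If $nq=n^{o(1)}$, then whp the largest spurious stationary value is $(2+o(1))n$. For each fixed $\xi>0$, whp the conclusion of Theorem 3(iii) holds for every $X^0$ with $\mathcal Z(X^0)\ge(2+\xi)n$.*

In the range of (i), $\Lambda\asymp n$ and $\mathcal Z(J/n)=o(n)$ whp, so the value bound in (7) has the optimal order there. By (ii), any bijection with $(1+\xi)n$ common edges can be turned into the ground truth in polynomial time.

## 5 Conclusion

Stationarity and a large objective value imply exact recovery down to the information-theoretic threshold, with no separation hypothesis. For subpolynomial degree, the required value is $(2+o(1))n$. These results do not provide an efficient way to reach the required level without a warm start. We have shown that the order $\Lambda$ is attained only for $q=o(n^{-5/6})$, and we leave the exact level at polynomial degree open.

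## REFERENCES

Anonymous. A selective-and-adaptive framework for distance-based random graph matching. Under review, ICLR 2027.

E. Araya, G. Braun, and H. Tyagi. Seeded graph matching for the correlated Gaussian Wigner model via the projected power method. arXiv:2204.04099, 2022.

D. Cullina and N. Kiyavash. Exact alignment recovery for correlated Erdős–Rényi graphs. arXiv:1711.06783, 2017.

J. Ding, H. Du, and S. Gong. A polynomial-time approximation scheme for the maximal overlap of two independent Erdős–Rényi graphs. arXiv:2210.07823, 2022.

J. Ding, Z. Ma, Y. Wu, and J. Xu. Efficient random graph matching via degree profiles. *Probab. Theory Related Fields*, 179, 2021.

H. Du, S. Gong, and R. Huang. The algorithmic phase transition of random graph alignment problem. arXiv:2307.06590, 2023.

F. Fang, D. Sussman, and V. Lyzinski. Tractable graph matching via soft seeding. arXiv:1807.09299, 2018.

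J. Komlós and E. Szemerédi. Limit distribution for the existence of Hamiltonian cycles in a random graph. *Discrete Math.*, 43, 1983.

J. Lei and A. Rinaldo. Consistency of spectral clustering in stochastic block models. *Ann. Statist.*, 43, 2015.

V. Lyzinski, D. Fishkind, M. Fiori, J. Vogelstein, C. Priebe, and G. Sapiro. Graph matching: Relax at your own risk. *IEEE TPAMI*, 38, 2016.

C. Mao, M. Rudelson, and K. Tikhomirov. Exact matching of random graphs with constant correlation. *Probab. Theory Related Fields*, 186, 2023.

L. Massoulié, S. Varma, L. Vassaux, and I. Waldspurger. Phase transition in convex relaxations for graph alignment. arXiv:2606.15581, 2026.

L. Vassaux. Graph alignment in sparse inhomogeneous models via self-overlap. arXiv:2607.14948, 2026.

J. Vogelstein et al. Fast approximate quadratic programming for graph matching. *PLOS ONE*, 10, 2015.

Y. Wu, J. Xu, and S. Yu. Settling the sharp reconstruction thresholds of random graph matching. *IEEE Trans. Inform. Theory*, 68, 2022.

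L. Yu, J. Xu, and X. Lin. Graph matching with partially-correct seeds. arXiv:2004.03816, 2020.

## A Uniform Estimates

Assume (3) and put $r=p_{11}=q^2+\gamma$. We have $H\le r$. Since $p_{00}\ge1/4$ and $H=\gamma^2/(\sqrt{p_{00}p_{11}}+p_{10})^2$, also $H\le4\gamma^2/r$. Hence

$$nr\ge(1+\varepsilon)\log n,\qquad q^2\log n\le r\log n\le4\gamma^2n,\qquad\log n\le4\gamma n.\tag{8}$$

For large $n$, it follows that

$$\Lambda\ge n,\qquad\sqrt{nr}=o(\gamma n),\qquad nr/\gamma=n+nq^2/\gamma\le3\Lambda.\tag{9}$$

Let $a=A-q(J-I)$, $b=B-q(J-I)$ and $\widetilde F(X,Y)=\operatorname{Tr}(aXbY^\top)$. Expand $F(P,Q)$ in terms of $a,b,J,I$. The terms containing $J$ do not depend on $P,Q$. Each of $\operatorname{Tr}(PbQ^\top)$, $\operatorname{Tr}(aPQ^\top)$ and $n-\operatorname{Tr}(PQ^\top)$ has absolute value at most $t(P)+t(Q)$. So there is a number $M=M(A,B)$ with

$$|F(X,Y)-\widetilde F(X,Y)-M|\le2(t(X)+t(Y))\qquad(X,Y\in\mathcal B_n).\tag{10}$$

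We use two standard facts.

- The adjacency matrix $G$ of $G(n,p)$ with $np\ge\log n$ satisfies $\|G-\mathbb EG\|=O(\sqrt{np})$ whp (Lei & Rinaldo, 2015, Theorem 5.2).
- If $\zeta$ is centered and $|\zeta|\le1$, then $\mathbb Ee^{\theta\zeta}\le1+\operatorname{Var}(\zeta)\phi(\theta)$ for $\theta>0$, where $\phi(\theta)=e^\theta-1-\theta$.

**Lemma 1.** *There are absolute constants $C_0,C_1$, and for each fixed $\kappa>0$ a constant $C_\kappa$, such that whp the following hold for all $X,Y\in\mathcal B_n$.*

*(a) With $\mu=\gamma\operatorname{Tr}X\operatorname{Tr}Y$, we have $|F(X,Y)-M-\mu|\le C_0(\Lambda+\sqrt{\Lambda\mu})$.*

*(b) $|\widetilde F(P,Q)|\le\kappa\gamma n(k+l)+C_\kappa\gamma kl$ for all partial permutation matrices $P,Q$ with $k$ and $l$ ones.*

*(c) $|F(X-I,Y-I)|\le\kappa\gamma n(t(X)+t(Y))+C_\kappa\gamma\,t(X)t(Y)$.*

*(d) $g(X)\le C_1\gamma n\,t(X)$.*

*Proof.* For partial permutations, $\widetilde F(P,Q)=\sum a_{ij}b_{\pi(i)\sigma(j)}$. Call a term *regular* if $\{i,j\}$ and $\{\pi(i),\sigma(j)\}$ are distinct two-element sets. Let $N(P,Q)$ be the sum of the regular terms. Every other nonzero term has $(\pi(i),\sigma(j))$ equal to $(i,j)$ or $(j,i)$, and at most $k$ terms are of the second kind.

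The entrywise product $a\circ b=A\circ B-q(A+B)+q^2(J-I)$ has mean $\gamma(J-I)$. The spectral bound for $A\circ B$, $A$ and $B$ gives $\|a\circ b-\gamma J\|=O(\sqrt{nr})$. Therefore

$$\widetilde F(P,Q)=\gamma\operatorname{Tr}P\operatorname{Tr}Q+N(P,Q)+O\big(\sqrt{nr\operatorname{Tr}P\operatorname{Tr}Q}+k\big).\tag{11}$$

Regular terms are centered, bounded by $1$, and have variance at most $q^2$. Each vertex pair occurs in at most four of them, so each term shares a pair with at most six others. They therefore split into seven classes of independent terms. Hölder's inequality gives $\mathbb Ee^{\pm\theta N/7}\le\exp(klq^2\phi(\theta)/7)$. There are at most $n^{2(k+l)}$ choices of $(P,Q)$. Thus, for any deterministic $\theta>0$, whp for all $P,Q$,

$$|N(P,Q)|\le\frac{klq^2\phi(\theta)+21(k+l)\log n}{\theta}.\tag{12}$$

Take $\theta=\sqrt y$ if $y\le1$, and $\theta=\log(e+y)$ otherwise. Then $\phi(\theta)\le4y$, so $|N|=O(\Lambda)$. With (9)–(11), this proves (a) for permutations. Averaging and Jensen's inequality extend it to $\mathcal B_n$.

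Next take $\theta=K\log n/(\gamma n)\le4K$ for a constant $K$. By (8) and $\phi(\theta)\le\theta^2e^\theta$,

$$|N(P,Q)|\le4Ke^{4K}\gamma kl+21\gamma n(k+l)/K.\tag{13}$$

For large $K$, this gives (b) by (9) and (11). For $P\in\Pi_n$, the matrix $P-I$ is a difference of two partial permutation matrices with $t(P)$ ones each. Hence (c) follows from (10), from (b) with a smaller $\kappa$, and from averaging.

Finally, Bernstein's inequality bounds all entries of the matrix product $ab$ by $O(\gamma n+\sqrt{nr\log n}+\log n)=O(\gamma n)$ whp. Since $\sum_{i,j}|(X-I)_{ij}|=2t(X)$, (10) gives $|F(I,X-I)|=O(\gamma n\,t(X))$. Now (d) follows from (c) and the identity $g(X)=-2F(I,X-I)-F(X-I,X-I)$. □

## B Proof of Theorems about Separation

**Lemma 2** (Near the ground truth). *There are $c_1,\delta>0$, depending only on $\varepsilon$, such that whp $F(I,I-P)\ge c_1\gamma n\,t(P)$ for all $P\in\Pi_n$ with $t(P)\le\delta n$.*

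*Proof.* Let $u=t(P)$, let $S$ be the set of fixed points of $\pi$, and let $I_S$ be its diagonal indicator matrix. Since $\pi$ permutes the complement of $S$,

$$V:=\widetilde F(P-I,I_S)=\sum_{j\in S}\sum_{i\notin S}A_{ij}(B_{\pi(i)j}-B_{ij}).$$

By (10) and Lemma 1(b),

$$F(P-I,I)\le V+4\kappa\gamma nu+2C_\kappa\gamma u^2+2u.\tag{14}$$

The contributions to $V$ from different $j$ and different cycles of $\pi$ are independent. For one $j$ and one cycle of length $m\ge2$, the moment generating function is $\operatorname{Tr}T^m$, where

$$T_{\beta\beta'}=\sum_{\alpha\in\{0,1\}}p_{\alpha\beta}e^{\theta\alpha(\beta'-\beta)},\qquad\beta,\beta'\in\{0,1\}.$$

This $2\times2$ matrix has positive entries, hence real eigenvalues. Its trace is $1$, and its determinant is

$$h=p_{00}p_{11}(1-e^{-\theta})-p_{10}^2(e^\theta-1).$$

Thus $\operatorname{Tr}T^m\le(\operatorname{Tr}T^2)^{m/2}=(1-2h)^{m/2}$, and $\mathbb Ee^{\theta V}\le e^{-hu(n-u)}$.

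Define $\theta_*\in(0,\infty]$ by $e^{\theta_*}=\sqrt{p_{00}p_{11}}/p_{10}$, and take $\theta=\min(\theta_*,K)$ with $K\ge1$. If $\theta=\theta_*$, then $h=H$. Otherwise $p_{10}^2\le e^{-2K}p_{00}p_{11}$, so $h\ge(1-2e^{-K})H$. In both cases $\theta\gamma=\theta H\coth(\theta_*/2)\le(K+2)H$. Markov's inequality gives

$$\mathbb P(V\ge-2c_1\gamma nu)\le\exp\big\{-unH\big[(1-2e^{-K})(1-\delta)-2c_1(K+2)\big]\big\}.$$

Choose $K$ large, and then $c_1,\delta$ small, so that by (3) this is at most $n^{-(1+\varepsilon/2)u}$. At most $n^u$ permutations move $u$ points, so whp $V<-2c_1\gamma nu$ whenever $0<u\le\delta n$. In (14), take $\kappa=c_1/10$ and decrease $\delta$ until $2C_\kappa\delta\le c_1/2$. □

**Lemma 3** (Far from the ground truth). *Let $c_2=\varepsilon/(2+2\varepsilon)$. Whp, uniformly over $P,Q\in\Pi_n$,*

$$N(P,Q)\le(1-c_2)\gamma m+o(\gamma n^2),\qquad m:=n^2-\operatorname{Tr}P\operatorname{Tr}Q.$$

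*Proof.* By passing to subsequences, we may assume that $\Lambda=o(\gamma n^2)$ or $\gamma n^2=O(\Lambda)$. The first case follows from $|N|=O(\Lambda)$.

In the second case, (8) gives $\Lambda\gtrsim n\log n$. This forces $y=O(1)$, and then $\gamma=O(q\sqrt{\log n/n})$. Put

$$v=q(1-q),\qquad\rho=\gamma/v,\qquad z=\gamma/v^2,\qquad\theta=\log(1+z).$$

Then $z,\theta=O(1)$ and $\theta v\le\rho\to0$.

**Step 1: Removing the correlation.** Let $B'\sim G(n,q)$ be independent of $A$, with centered matrix $b'$. We can generate $B$ by setting $B_e=A_e$ with probability $\rho$ and $B_e=B'_e$ otherwise, independently over vertex pairs $e$.

For $e\ne f$, the term $a_e(B_f-B'_f)$ is centered, bounded by $1$, and has variance at most $2\rho q^2$. By the proof of (13), replacing $b$ by $b'$ changes every $N(P,Q)$ by at most $(8\rho Ke^{4K}+42/K)\gamma n^2$ whp. Since $K$ is arbitrary, the change is $o(\gamma n^2)$. We make this replacement.

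**Step 2: Sums of distinct monomials.** Let $\Sigma$ be a sum of $m'$ distinct monomials $a_eb'_f$ in which each variable occurs at most twice. The monomials are the edges of a simple bipartite graph on independent variables. Its components are paths and cycles, and the cycles have length at least four.

Let $\mathcal K$ be the self-adjoint operator with kernel $e^{\theta\zeta\zeta'}$ on $L^2$ of the centered Bernoulli$(q)$ law. A component with $j$ edges has moment generating function $\langle1,\mathcal K^j1\rangle$ if it is a path, and $\operatorname{Tr}\mathcal K^j$ if it is a cycle. Both are at most $(\operatorname{Tr}\mathcal K^4)^{j/4}$. In the orthonormal basis $(1,\zeta/\sqrt v)$, Taylor expansion gives

$$1\le\mathcal K_{00}\le1+v^2\phi(\theta),\qquad\mathcal K_{01}=O(\theta^2v^{3/2}),\qquad\mathcal K_{11}=O(\theta v).$$

Hence $\operatorname{Tr}\mathcal K^4=\mathcal K_{00}^4+O(\theta^4v^3)$. The error is $o(v^2\phi(\theta))$ because $\theta^2v\to0$. So

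$$\log\mathbb Ee^{\theta\Sigma}\le(1+o(1))m'v^2\phi(\theta).\tag{15}$$

**Step 3: Two union bounds.** Let $u=t(P)$, $u'=t(Q)$ and $D=\{i:\pi(i)=\sigma(i)\}$. Let $w$ count the points of $D$ that are not fixed. Two regular terms have the same monomial only if their indices are $(i,j)$ and $(j,i)$ with $i,j\in D$. Write $N=N_1+N_2$, where $N_2$ collects the regular terms with $i>j$ and $i,j\in D$. Both parts satisfy (15), and their sizes satisfy $m_1+m_2\le m$.

Given $u,u',w$, there are at most $8^nn^{u+u'-w}$ pairs $(\pi,\sigma)$. The sum $N_2$ depends only on $D$ and $\pi|_D$, for which there are at most $3^nn^w$ choices. By Markov's inequality, outside an event of probability $2(n+1)^38^ne^{-3n}=o(1)$, all pairs satisfy

$$\theta N_1\le(1+o(1))m_1v^2\phi(\theta)+(u+u'-w)\log n+3n,$$

$$\theta N_2\le(1+o(1))m_2v^2\phi(\theta)+w\log n+3n.$$

The parameter $w$ cancels in the sum. Since $m\ge n(u+u')/2$,

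$$\theta N\le m\Big[(1+o(1))v^2\phi(\theta)+\frac{2\log n}{n}\Big]+6n.\tag{16}$$

**Step 4: Comparison with the threshold.** Put

$$\psi=\theta\gamma-v^2\phi(\theta)=v^2\big[(1+z)\log(1+z)-z\big].$$

By differentiation, the bracket is at least $\frac z2\log(1+z)$ and at least $2(\sqrt{1+z}-1)^2$. Since $p_{10}=(1-\rho)v$,

$$H=\frac{\gamma^2}{\big(\sqrt{p_{10}^2+\gamma}+p_{10}\big)^2}=(1+o(1))v^2(\sqrt{1+z}-1)^2.$$

Thus $\theta\gamma/2\le\psi\le\theta\gamma$, and (3) gives $2\log n/n\le(1+o(1))\psi/(1+\varepsilon)$. In particular $6n=o(\theta\gamma n^2)$. Substituting in (16),

$$\theta N\le m\Big[\theta\gamma-\frac{\varepsilon\psi}{1+\varepsilon}\Big]+o(\theta\gamma n^2)\le(1-c_2)\theta\gamma m+o(\theta\gamma n^2).\qquad\square$$

**Proof of Theorem 2.** Let $\ell=t(P)+t(Q)$. Take $\kappa=c_1/4$ and $\delta'=\min(\delta,c_1/(4C_\kappa))$. If $\ell\le\delta'n$, Lemmas 2 and 1(c) give

$$\mathcal Z(I)-F(P,Q)=F(I,I-P)+F(I,I-Q)-F(P-I,Q-I)\ge c_1\gamma n\ell/2.$$

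If $\ell>\delta'n$, then (9)–(11), Lemma 3 and $m\ge n\ell/2$ give

$$\mathcal Z(I)-F(P,Q)=\gamma m-N(P,Q)+o(\gamma n^2)\ge c_2\gamma n\ell/3.$$

This proves (2) with $c_n=c\gamma n$.

Now let $X$ be spurious and $t=t(X)>0$. By (4), (5) and Lemma 1(c) with $\kappa=c/2$,

$$2c\gamma nt\le g(X)\le c\gamma nt+C_{c/2}\gamma t^2.$$

So $t\ge cn/C_{c/2}$ and $g(X)\ge2c^2\gamma n^2/C_{c/2}$. Decreasing $c$ finishes the proof. □

**Proof of Theorem 1.** Let $X$ be spurious, $\Delta=X-I$ and $t=t(X)>0$. The row and column sums of $\Delta$ vanish. Replacing $A,B$ by $A-J/2,B-J/2$ therefore leaves $F(\Delta,\Delta)$ unchanged, so

$$F(\Delta,\Delta)\le\tfrac14\Big(\sum_{i,j}|\Delta_{ij}|\Big)^2=t^2.$$

By (4) and (5), $2c_nt\le g(X)\le t^2$. Hence $t\ge2c_n$ and $g(X)\ge4c_n^2$.

For optimality, fix $c$ and let $n_0$ be large. Theorem 2 with $q=1/2$, $s=1$ gives a graph $R$ on $n_0$ vertices that satisfies (2) with constant $c_0n_0$, where $c_0>0$ is absolute. By Chernoff bounds, we may also take all its degrees to be $(1/2+o(1))n_0$ and all its codegrees to be $(1/4+o(1))n_0$. Add a disjoint copy of $K_{c,c}$, called the core. Join each core vertex to $c$ vertices of $R$, using disjoint sets for different core vertices. Let $A=B$ be the resulting graph.

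The left side of (2) is the number $E$ of ordered pairs with $A_{ij}=1$ and $A_{\pi(i)\sigma(j)}=0$. We check that $E\ge c\ell$, where $\ell=t(P)+t(Q)$.

- If $\pi,\sigma$ fix $R$ pointwise, each moved core vertex loses its $c$ neighbors in $R$. So $E\ge c\ell$.
- If they preserve $R$ and move one of its vertices, then $E\ge c_0n_0\max(1,\ell-4c)\ge c\ell$.
- Otherwise a vertex of $R$ is sent to a vertex of degree $2c$, so $E\ge n_0/3$. This suffices if $\ell\le\sqrt{n_0}$. Changing at most $2c$ values of each of $\pi|_R,\sigma|_R$ produces permutations of $R$, so also $E\ge c_0n_0(\ell-8c)-4cn_0$. This suffices for larger $\ell$.

Let $P_0$ exchange the two sides of the core and fix $R$. It loses exactly the $2c^2$ connecting edges, so $g(P_0)=4c^2$. Consider $G=AP_0A$. A row indexed by $R$ has diagonal entry $(1/2+o(1))n_0$ and other entries at most $(1/4+o(1))n_0$. Core rows have entries at most $2c$. Any permutation $Q$ maximizing $F(P_0,Q)=\langle G,Q\rangle$ therefore fixes $R$. The core block of $G$ has entries at most $c$, with equality on the support of $P_0$. Thus $P_0$ is stationary. □

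## C Proof of Theorems about Spurious Stationary Points

**Proof of Theorem 3.** Let $c$ be as in Theorem 2. We may assume $C_1\ge2c$. Set

$$\eta=\frac{\Lambda}{\gamma n^2},\qquad\kappa=\frac{c^2}{2C_1}\le\frac c4,\qquad\delta_1=\frac{c}{4C_\kappa},\qquad\delta_0=\frac{2c\delta_1}{C_1}.$$

Consider any $X,Y,X^+\in\mathcal B_n$ with

$$F(X,Y)\ge F(X,I),\qquad\mathcal Z(X^+)\ge\mathcal Z(Y).\tag{17}$$

Every step of (6) satisfies (17). So does $Y=X^+=X$ when $X$ is stationary. By (4) and Lemma 1(d),

$$t(X^+)\le\frac{C_1}{2c}\,t(Y).\tag{18}$$

**Step 1: Entering a neighborhood of $I$.** Let $\tau=\operatorname{Tr}X/n$. Applying Lemma 1(a) to $F(X,Y)$ and $F(X,I)$ gives

$$\tau\,t(Y)/n\le2C_0(\eta+\sqrt{\eta\tau}).$$

So there is $C_2=C_2(\varepsilon)$ such that $\tau\ge C_2\eta$ implies $t(Y)\le\delta_0n$. By (18), it then also implies $t(X^+)\le\delta_1n$.

**Step 2: Contraction.** Suppose $t(X)\le\delta_1n$. By (4), (17) and Lemma 1(c),

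$$c\gamma n\,t(Y)\le F(I,I-Y)\le F(X-I,Y-I)\le\kappa\gamma n\,t(X)+\tfrac c2\gamma n\,t(Y).$$

Hence $t(Y)\le(2\kappa/c)t(X)\le t(X)/2$, and (18) gives $t(X^+)\le t(X)/2$.

**Step 3: Conclusion.** By the first two steps, a stationary point with $\tau\ge C_2\eta$ has $t(X)\le t(X)/2$, so it equals $I$. From any starting point with $\tau\ge C_2\eta$, iteration (6) reaches $t(X^k)\le1$ within $1+\lceil\log_2n\rceil$ steps. The next direction is a permutation with $t(Y^k)\le1/2$, so $Y^k=I$. By (18), $X^{k+1}=I$.

If instead $\tau<C_2\eta$, then $\gamma(\operatorname{Tr}X)^2\le C_2\Lambda$, since $\tau\le1$. Lemma 1(a) then gives $|\mathcal Z(X)-M|=O_\varepsilon(\Lambda)$. It also gives $|\mathcal Z(J/n)-M|=O(\Lambda)$, since $J/n$ has trace $1$. Every such $X$ therefore satisfies (7) for a suitable $C$. This proves (i) and (iii).

If $nq^2=o(\log n)$, then $\Lambda=o(n\log n)$, so $\eta\to0$ by (8). If $nH/\log n\to\infty$, then $\eta\to0$ because $H\le4\gamma^2/\max(\gamma,q^2)$. In both cases Lemma 1(a) gives $\mathcal Z(I)-M=(1+o(1))\gamma n^2$, which proves (ii). □

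For Theorem 4, let $U$ be the union of the two graphs. Its edges are independent, each with probability at most $2q$.

**Proof of Theorem 4(i).** The graph $G(n,p)$ is Hamiltonian whp if $np-\log n-\log\log n\to\infty$ (Komlós & Szemerédi, 1983). By (8), this applies to $A\circ B$. Order all Hamilton cycles of the complete graph, condition on the first one contained in $A\circ B$, and label its vertices cyclically by $\mathbb Z_n$.

Given that this cycle is present, the absence of earlier cycles is a decreasing event in the independent variables $A_e+B_e$ off the cycle. By Harris's inequality, we may ignore that event when bounding the probability of an increasing event from above.

Let $P_0$ represent $i\mapsto i+3$, and put $G=AP_0B$. The cycle gives $G_{i,i+3}\ge2$. For $k\ne i+3$, use the increasing upper bound

$$G_{ik}\le\sum_jU_{ij}U_{j+3,k}.$$

A term has both pairs on the cycle only if $k\in\{i+1,i+5\}$, and then there is exactly one such term. Set it aside.

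Suppose $k\ne i$. The only pair that can occur in two different terms is $\{i,k\}$, at $j=k$ and $j=i-3$. If these terms are different, drop that factor from both; their other pairs lie off the cycle. The terms are now independent. At most six have probability exceeding $4q^2$, and these have probability at most $2q$. Their total mean is therefore $O(nq^2)$. Hence $\mathbb P(G_{ik}\ge3)$ is $O((nq^2)^2)$ if $k\in\{i+1,i+5\}$, and $O((nq^2)^3)$ otherwise.

If $k=i$, the total mean is again $O(nq^2)$. Among any three terms, two have no vertex pair in common. So $\mathbb P(G_{ii}\ge3)=O((nq^2)^2)$.

These probabilities sum to $O(n^5q^6+n^3q^4)=o(1)$. Thus whp each row of $G$ attains its maximum on the support of $P_0$. So $P_0$ is stationary, and $\mathcal Z(P_0)\ge2n$. □

For the upper bound, fix permutations $\pi,\sigma$. Form $2n$ *links*: the left links $(i,\pi(i))$ and the right links $(j,\sigma(j))$. Each link has a first and a second end. A *square* is a pair $(i,j)\ne(\pi(i),\sigma(j))$ whose *first edge* $\{i,j\}$ and *second edge* $\{\pi(i),\sigma(j)\}$ both lie in $U$. It joins left link $i$ to right link $j$. The squares thus form a bipartite graph on the links.

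**Lemma 4.** *If $\log n\le nq=n^{o(1)}$, then whp every pair $(\pi,\sigma)$ has at most $(2+o(1))n$ squares.*

*Proof.* Fix an integer $L\ge30$. By Chernoff's and Markov's inequalities, whp $U$ has maximum degree at most $d=\lceil10nq\rceil$ and has $n^{o(1)}$ cycles of length at most $10L$. Delete the vertices of these cycles to obtain a graph $U'$ of girth greater than $10L$. Each vertex lies in at most $4d$ squares, so $o(n)$ squares are lost. It suffices to show that any family of at most $3n$ remaining squares has size at most $(2+23/L)n$. Fix such a family.

The *length* of a link is the distance in $U'$ between its ends. The two lengths in a square differ by at most $2$, or are both infinite. So for some $\ell\in\{2L,2L+2,\dots,4L-2\}$, at most $3n/L$ squares join a *short* link, of length at most $\ell$, to a *long* one.

**Step 1: Squares between short links.** Charge each such square to its longer link, and split the charge equally in a tie. Links of length zero receive nothing, because no square joins two of them.

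Consider a short link of positive length. A square at this link moves each end along an edge of $U'$. By the girth bound, nonbacktracking walks of length at most $5L$ are unique geodesics. If neither end moves inward along the link's geodesic, the length therefore increases by $2$. If exactly one does, the length is unchanged. At most one square moves the first end inward, and at most one moves the second end inward. So the link receives charge at most $1$. The number of these squares is at most the number of short links.

**Step 2: Squares between long links.** Let $W$ be the set of edges of $U'$ used by these squares, so $|W|\le6n$. Insert the edges of $W$ one at a time. A square appears when both of its edges are present; they are distinct, since its links are long. A component of the current graph on long links is *small* if it has fewer than $L$ links, and *large* otherwise. Call an edge *forced* if it completes a square whose two links were already in large components. Let $k$ be the number of forced edges.

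When an edge $e$ is inserted, we claim that each small component contains at most one endpoint of the new squares, counted with multiplicity. Suppose it contains two such endpoints $\lambda,\lambda'$. They are joined by a path of fewer than $L$ earlier squares. Taking first ends, or second ends, along this path gives a nonbacktracking walk in $U'$ that avoids $e$. There are two cases.

- The edge $e$ is the first edge of one square and the second edge of the other. Then $\lambda$ has length at most $L+1$, contradicting that it is long.
- The edge $e$ plays the same role in both. The corresponding walk starts and ends in $e$, so the girth bound forces $\lambda=\lambda'$. A link and an edge in a given role determine the square, so the two endpoints are the same.

This proves the claim. Each square completed by an unforced edge has an endpoint in a small component. By the claim, each such square reduces the number of small components by at least one. A forced edge completes at most four squares. The number of squares between long links is therefore at most the number of long links plus $4k$.

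**Step 3: There are few forced edges.** Number the edges of $W$ at each vertex by distinct *ports* in $[d]$. Whenever a large component appears that contains no earlier large component, mark one of its links. At most $2n/L$ links are marked. Record the following data:

1. the unforced edges, with their ports;
2. for each square $(i,j)$ between long links, the vertex $i$ and the four ports of its two edges;
3. the marked links, each with its side.

These data determine $W$. View a square as a closed walk with four sides, namely two links and two edges. If three sides are known, start at $i$ and follow the links and recorded ports in both directions. This identifies all four corners, and hence the fourth side, with its ports if it is an edge.

Apply this rule repeatedly. By induction on the insertion order, it recovers every inserted edge and every link in a large component. Indeed, a forced edge is the fourth side of a square whose other sides are already known. Each large component contains a marked link, from which its other links are recovered along its squares.

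Suppose a record lists $m$ unforced edges and determines at least $5n/L$ further edges. All these edges lie in $U$ with probability at most $(2q)^{m+5n/L}$. Summing over records, the probability that some choice of $\pi,\sigma$ and family has $k\ge5n/L$ is at most

$$\Big(\sum_{m\le6n}\frac{(2qn^2d^2)^m}{m!}\Big)\Big(\sum_{m\le3n}\frac{(nd^4)^m}{m!}\Big)(2n^2+1)^{2n/L}(2q)^{5n/L}.$$

The product of the two sums is at most $e^{2n}d^{30n}=n^{o(n)}$. The remaining factors equal $n^{-(1-o(1))n/L}$. So whp $k<5n/L$ for all choices.

The family therefore has at most $2n+3n/L+20n/L$ squares. Since $L$ is arbitrary, the lemma follows. □

**Proof of Theorem 4(ii).** A nonzero term of $F(P,Q)$ either has both indices fixed or comes from a square. Let $x$ be the diagonal of $X\in\mathcal B_n$. Averaging Lemma 4 and using the spectral bound for $A\circ B$ gives

$$\mathcal Z(X)\le x^\top(A\circ B)x+(2+o(1))n\le r(\operatorname{Tr}X)^2+O(\sqrt{nr})\operatorname{Tr}X+(2+o(1))n.$$

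Here $\Lambda=O(n)$, so $r=O(\gamma)$ by (9). If $X$ satisfies the trace bound in (7), then $\operatorname{Tr}X=O_\varepsilon(1/r)$. The first two terms on the right are then $O_\varepsilon(1/r+\sqrt{n/r})=o(n)$, because $nr\ge\log n$.

Every point satisfying (7) thus has value at most $(2+o(1))n$. Theorem 3(i) gives the upper bound on spurious values, and Theorem 3(iii) gives the convergence claim. Part (i) supplies the matching lower bound. □
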